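# Minimax Optimal Players for Every Rank-Based Benchmark with at Most Four Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what the COMB adversary optimizes besides the expected gain of the best expert. Consider adversaries that, in each round, split the $K$ experts into two teams and reward one team chosen by a fair coin. For $K\le4$ we prove that COMB is exactly optimal among them for many benchmarks at once, from every state and at every horizon. It makes the best gain stochastically largest, and it maximizes the expected sum of the $m$ best gains for every $m$. This gives the exact minimax regret of binary prediction with four experts and the exact optimal mistake bounds with three and four experts. It also gives one online ranking learner that is asymptotically minimax for all nonincreasing position weights. The threshold is sharp: for every $K\ge5$ and every $1\le m<K$, there are states from which COMB loses order $\sqrt T$ for the sum of the $m$ best gains.

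## 1 Introduction

In prediction with expert advice, an adversary deals gains to $K$ experts for $T$ rounds, and a learner tries to earn almost as much as a benchmark computed in hindsight. The usual benchmark is the best expert. For it, Gravin, Peres and Sivan [12] proposed the **COMB adversary**, which sorts the experts by cumulative gain and tosses a fair coin to decide whether the odd or the even ranks gain one. Abbasi-Yadkori, Bartlett and Gabillon [1] proved that COMB is within $O(\log^2T)$ of minimax optimal when $K=3$.

**The Question and the Main Results.** The analysis in [1] has a curious feature. COMB separates every pair of consecutive ranks, but only the separation of the top two produces regret. The TWIN-COMB adversary, which sets the leader against the other two experts, has exactly the same value. *What do the other teeth of the comb optimize?*

For $K\le4$ they optimize the whole leaderboard. Among adversaries that split the experts and toss a fair coin, COMB makes the number of experts above any level smallest in convex order, at every time (Theorem 1 and Corollary 1). This has three consequences.

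- In binary prediction, COMB and a COMB-based learner are exactly minimax for every average of the sorted gains with nonincreasing weights. Against the best of four experts, the minimax regret is
$$G_T=\tfrac12\,\mathbb E\,\#\{(i,j)\in\mathbb Z^2:\ i^2+j^2\le \bar S_{T-1},\ \ i+j\equiv T-1 \bmod 2\},\tag{1}$$
where $\bar S_n$ is the maximum of an $n$-step simple random walk (Theorem 2).
- In online ranking, simulating COMB and playing the final order is asymptotically minimax for all nonincreasing position weights simultaneously (Theorem 3).
- If one of three or four experts is promised to err at most $L$ times, we obtain the optimal expected number of mistakes for every $L$ (Theorem 4).

We also determine when COMB is asymptotically optimal, from every state, for choosing $m$ of $K$ experts. Whatever $m$ is, this happens if and only if $K\le4$ (Theorem 5).

**Related Work and Difficulties.** Cover [10] solved the case $K=2$. Kobzar, Kohn and Wang [14] reduced the error term for $K=3$ to $O(\log T)$. For $K=4$, asymptotic optimality of COMB was proved in [4, 5] by solving a limiting PDE, and the regret is asymptotic to $\sqrt{\pi T/8}$. The five-expert PDE was solved in [3, 6, 7], and COMB is not optimal for it. For $K\ge6$, no fixed set of ranks is optimal everywhere [8].

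These results concern the expected gain of the best expert. The proofs for $K=4$ rest on explicit formulas for that benchmark, and they give neither exact optimality nor a comparison of distributions. For ranking and subset selection, regret rates are studied in [2, 15]. For the mistake game, Filmus et al. [11] gave a general characterization and the exact value for two experts.

Our main tool is the exchangeability idea of [1], whose last section suggests extending it to more experts. The difficulty is that rounds cannot be exchanged when a tie is broken. We handle ties with a second invariant, submodularity. The closest distributional result we know is that of Jacka, Warren and Windridge [13]: running the middle one of three diffusions stochastically minimizes the time to a majority decision.

**Notation:** For $s\in\mathbb R^K$, the sorted coordinates are $s_{(1)}\ge\dots\ge s_{(K)}$, and $N_x(s)=\#\{k:s_k\ge x\}$. The indicator vector of $A\subseteq[K]$ is $\mathbf 1_A$, with $e_k=\mathbf 1_{\{k\}}$ and $\mathbf 1=\mathbf 1_{[K]}$. Lipschitz constants refer to $\|\cdot\|_\infty$. The walk $S_n$ is a simple random walk from $0$, and $\bar S_n=\max_{0\le t\le n}S_t$.

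## 2 The Games

In round $t$ the experts receive gains $g_t\in\{0,1\}^K$. The state is the vector of cumulative gains. It starts at some $s\in\mathbb R^K$, which allows head starts, and its value after $t$ rounds is $s^t$.

**The ranking game.** Fix weights $\alpha_1\ge\dots\ge\alpha_K\ge0$ with sum $|\alpha|$. In each round the learner draws an ordering of the experts while the adversary picks $g_t$. The expert in position $r$ contributes $\alpha_r$ times its gain. The benchmark is $f_\alpha(s^T)$, where $f_\alpha(s)=\sum_r\alpha_rs_{(r)}$. The minimax expected regret is $V^\alpha_T(s)$. The game of [1] is the case $\alpha=e_1$. Choosing $m$ of $K$ experts is the case $\alpha=\mathbf 1_{[m]}$.

**The binary prediction game.** In each round the adversary shows one bit per expert. The learner chooses a probability of guessing $1$, and the adversary then chooses the true bit. A correct bit gains one. For a benchmark $f$, the regret is $f(s^T)$ minus the learner's expected gain.

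**The mistake game.** This is binary prediction without a horizon, in which the adversary must leave some expert with at most $L$ errors. The minimax expected number of mistakes is $M(K,L)$.

### 2.1 Summary of the Approach

Section 3 reduces the first two games to a control problem for the adversary. We then show that if COMB is greedy for a payoff, it is also greedy for the value of that payoff one round earlier. A competing split that breaks no tie can be exchanged with the next COMB move, for any $K$ (Section 4). A split that breaks a tie treats the tied pair just as COMB does, so the pair can be removed. When $K\le4$ at most two experts remain, and submodularity says that they should be separated (Section 5). With five experts three remain, and Section 6 shows that the conclusion fails.

## 3 Reducing to Fair Adversaries

**Definition 1.** *A fair adversary chooses in each round a set $A\subseteq[K]$, depending on the past, and deals $\mathbf 1_A$ or $\mathbf 1_{A^c}$ with equal probability.*

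Let $[P_Af](s)=\frac12f(s+\mathbf 1_A)+\frac12f(s+\mathbf 1_{A^c})$. The largest value $W^f_n(s)$ of $\mathbb Ef(s^n)$ over fair adversaries satisfies
$$W_0^f=f,\qquad W^f_{n+1}=\max_AP_AW^f_n.$$
The next lemma is the classical equalizing argument [9, 10].

**Lemma 1.** *If $f$ is $1$-Lipschitz, the minimax regret of binary prediction is $W^f_T(s)-T/2$.*

*Proof.* Against a fair adversary, every learner gains $T/2$ in expectation. Conversely, suppose that $n$ rounds follow the current one and that $A$ is the set of experts who say $1$. Guess $1$ with probability
$$\tfrac12\big(1+W_n^f(s+\mathbf 1_A)-W_n^f(s+\mathbf 1_{A^c})\big).\tag{2}$$
This lies in $[0,1]$ because $W_n^f$ is $1$-Lipschitz. For either true bit, $W_n^f$ at the next state minus the learner's expected gain equals $[P_AW_n^f](s)-\frac12\le W^f_{n+1}(s)-\frac12$. Sum over the rounds. □

For the ranking game, set $U_n=W_n^{f_\alpha}-n|\alpha|/2$. By induction, $U_n$ is convex and symmetric, and
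$$U_n(s+c\mathbf 1)=U_n(s)+c|\alpha|,\qquad U_n(s+h)-U_n(s)\le f_\alpha(h),$$
$$U_{n+1}(s)=\max_A\tfrac12\big(U_n(s+\mathbf 1_A)+U_n(s-\mathbf 1_A)\big).\tag{3}$$
We smooth this solution in the manner of Krylov [16]. Let $\Phi_n(s)=\mathbb E\,U_n(s+\varepsilon Z)$, where $Z$ is a standard Gaussian vector and $\varepsilon=T^{1/3}$.

**Lemma 2.** *For $K\ge2$,*
$$U_T(s)\le V_T^\alpha(s)\le U_T(s)+K|\alpha|T^{1/3}.$$
*The upper bound holds for any learner whose expected weight vector in round $t$ is $\nabla\Phi_{T-t}(s^{t-1})$.*

*Proof.* Against a fair adversary, every learner gains $T|\alpha|/2$ in expectation. This gives the lower bound.

The function $f_\alpha$ is the support function of the convex hull of the permutations of $\alpha$. Since $\nabla\Phi_n\cdot h\le f_\alpha(h)$ for all $h$, the gradient lies in this hull, so such a learner exists.

For $g\in\{0,1\}^K$, Gaussian integration by parts bounds the third derivative along $g$:
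$$|\partial_g^3\Phi_n|=\varepsilon^{-2}\Big|\mathbb E\big[\partial_gU_n(s+\varepsilon Z)\,\big((g\cdot Z)^2-\|g\|_2^2\big)\big]\Big|\le K|\alpha|\varepsilon^{-2}.$$
Here we used $\mathbb E|Z_1^2-1|<1$. Taylor's formula and (3) now give
$$\Phi_n(s+g)-\nabla\Phi_n(s)\cdot g\le\frac{\Phi_n(s+g)+\Phi_n(s-g)}2+\frac{K|\alpha|}{6\varepsilon^2}\le\Phi_{n+1}(s)+\frac{K|\alpha|}{6\varepsilon^2}.$$
Sum over the rounds. Then use $\Phi_0\ge f_\alpha$, $\Phi_T\le U_T+\varepsilon|\alpha|\sqrt{2\ln K}$ and $K/6+\sqrt{2\ln K}\le K$. □

## 4 Exchangeability for an Arbitrary Number of Experts

In this section, states lie in $\mathbb Z^K$. For a symmetric $f$, let $[Cf](s)=[P_Of](s)$, where $O$ is the set of experts in odd positions of an order that sorts $s$. By symmetry, the choice of order does not matter, and $Cf$ is symmetric. The expected payoff of $n$ rounds of COMB is $C^nf$.

We say that COMB is *greedy* for $f$ if $Cf\ge P_Af$ for all $A$. We call $f$ *submodular* if
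$$f(s+e_j)+f(s+e_k)\ge f(s)+f(s+e_j+e_k)\qquad\text{for all } s \text{ and } j\ne k.$$

**Lemma 3.** *If $\varphi$ is concave, then $f=\varphi(N_0)$ is symmetric and submodular, and COMB is greedy for it.*

*Proof.* A concave function of a sum of nondecreasing functions of the individual coordinates is submodular. Suppose that $j$ experts are at $-1$. The two outcomes of a split raise $N_0$ by $i$ and by $j-i$, for some $i$. By concavity, $i=\lfloor j/2\rfloor$ is best. COMB achieves this because those $j$ experts have consecutive ranks. □

**Lemma 4 (Exchangeability).** *Let COMB be greedy for a symmetric $f$. If $A$ does not separate any two experts tied in $s$, then $[P_ACf](s)\le[C^2f](s)$.*

*Proof.* Take an order that sorts $s$, with odd set $O$. Ties are preserved and the other gaps are at least one, so this order also sorts $s+\mathbf 1_A$ and $s+\mathbf 1_{A^c}$. The operators $P_A$ and $P_O$ are convolutions, so they commute. Hence
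$$[P_ACf](s)=[P_AP_Of](s)=[P_OP_Af](s)\le[P_OCf](s)=[C^2f](s).\qquad\square$$

**Lemma 5.** *If COMB is greedy for a symmetric submodular $f$, then $Cf$ is submodular.*

*Proof.* Sort $s$, breaking ties in favor of $j$ and $k$, and let $O$ be the odd set. The same order sorts $s+e_j+e_k$, so $Cf=P_Of$ at these two states. At $s+e_j$ and $s+e_k$, greediness gives $Cf\ge P_Of$. Finally, $P_Of$ is submodular because it is an average of translates of $f$. □

## 5 The Case of $K\le4$

### 5.1 From Greediness to Optimality

**Theorem 1.** *Let $K\le4$, and let $f:\mathbb Z^K\to\mathbb R$ be symmetric and submodular. If COMB is greedy for $f$, then $W_n^f=C^nf$ for every $n$.*

*Proof.* It suffices to show that $h=Cf$ inherits the three hypotheses. It is symmetric, and it is submodular by Lemma 5. It remains to show $[P_Ah](s)\le[Ch](s)$.

By Lemma 4, we may assume that $A$ separates two tied experts. Fix an order that sorts $s$, with odd set $O$. Then $A$ separates two tied experts $i,i'$ that are adjacent in this order, and $O$ separates them too.

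Put $R=[K]\setminus\{i,i'\}$ and $s'=s+e_i$. For any set $B$ that separates $i$ from $i'$, symmetry gives
$$[P_Bh](s)=\tfrac12h(s'+\mathbf 1_{R\cap B})+\tfrac12h(s'+\mathbf 1_{R\setminus B}).$$
If $|R|\le1$, this does not depend on $B$. If $|R|=2$, submodularity shows that it is largest when $B$ separates the two members of $R$. The set $O$ does so, because deleting two adjacent positions from an alternating sequence leaves an alternating sequence. □

**Corollary 1.** *Let $K\le4$, $s\in\mathbb R^K$ and $T\ge0$. Among fair adversaries started from $s$, COMB maximizes each of the following:*

1. *$\mathbb E\,\varphi(N_x(s^T))$, for every level $x$ and every concave $\varphi$;*
2. *$\mathbb P(s^T_{(1)}\ge x)$, for every $x$;*
3. *$\mathbb Ef_\alpha(s^T)$, for all weights $\alpha_1\ge\dots\ge\alpha_K\ge0$.*

*Proof.* The map $s\mapsto\lfloor s-x\mathbf 1\rfloor$ turns $N_x$ into $N_0$. It commutes with adding gains and keeps sorted vectors sorted. So part 1 follows from Lemma 3 and Theorem 1. Part 2 is the case $\varphi(N)=\min(N,1)$.

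For part 3, note that $f_\alpha$ is a nonnegative combination of the sums
$$s^T_{(1)}+\dots+s^T_{(m)}=mx_0+\int_{x_0}^\infty\min(N_x(s^T),m)\,dx,\qquad x_0=s_{(K)}.\qquad\square$$

No other fixed split of the ranks has property 3. If a split does not separate ranks $m$ and $m+1$, it is suboptimal for the sum of the $m$ best in a one-round game where only these two experts are tied. For the leader alone, however, the equality of values in [1, Lemma 5] extends to distributions.

**Lemma 6.** *For $K=3$ and $s\in\mathbb Z^3$, the law of $s^T_{(1)}$ is the same under COMB and TWIN-COMB.*

*Proof.* Consider the property that $[P_{\{k\}}f](s)=[Cf](s)$ whenever $k$ is a leader of $s$. Every function of $s_{(1)}$ has it. We show that it passes from a symmetric $f$ to $Cf$.

Let $s_1\ge s_2\ge s_3$, so that $C=P_{\{2\}}$ at $s$. If $s_1=s_2$, use symmetry. Otherwise both outcomes of the split $\{1\}$ are sorted, and expert 1 is still a leader after both outcomes of the split $\{2\}$. Therefore, at $s$,
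$$P_{\{1\}}Cf=P_{\{1\}}P_{\{2\}}f=P_{\{2\}}P_{\{1\}}f=C^2f.\qquad\square$$

### 5.2 The Random Walk of COMB with Four Experts

We use a walk between moving walls, as in [12]. Start COMB from $0$. The sorted coordinates of $2s^t-t\mathbf 1$ have the form
$$(a+b,\ a-b,\ b-a,\ -a-b),\qquad a\ge b\ge0.$$
One round replaces $b$ by $|b\pm1|$, and then swaps $a$ and $b$ if $b>a$. The lead is tied exactly when $b=0$.

Fix $\theta>0$. Write $z=1/\cosh\theta$ and $c_j=\cosh j\theta$, and let
$$\omega_a=\sum_tz^t\,\mathbb P(a_t=a,\ b_t=0).$$

**Lemma 7.** *We have*
$$\sum_{a\ge0}\omega_a=\frac1{1+z}\sum_{a\in\mathbb Z}\frac1{c_a},\qquad\qquad\sum_{a\ge0}z^{-a}\omega_a=\sum_{a\ge1}\frac1{z^ac_a}.$$

*Proof.* Clearly $\omega_0=1$. A level $a\ge1$ is entered at $b=a-1$ and is left when the reflected walk $b$ reaches $a+1$. Within a level, $z^tc_{b_t}$ is a martingale, so the duration of the level has generating function $c_{a-1}/c_{a+1}$. The entrance time of level $a$ therefore has generating function $1/(c_{a-1}c_a)$.

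Starting from $b$, the discounted number of visits to $0$ before reaching $a+1$ is
$$\gamma(b)=\coth\theta\,\frac{\sinh((a+1-b)\theta)}{c_{a+1}}.$$
Indeed, this function satisfies $\gamma(a+1)=0$ and $\gamma(0)=1+z\gamma(1)$, and in between $\gamma(b)=\frac z2(\gamma(b-1)+\gamma(b+1))$. Using $c_{a-1}c_{a+1}=c_a^2+\sinh^2\theta$, we obtain
$$\omega_a=\frac{2\cosh^2\theta}{c_{a-1}c_ac_{a+1}}=\frac1{1-z^2}\Big(\frac2{c_a}-\frac z{c_{a-1}}-\frac z{c_{a+1}}\Big).$$
Sum with weights $1$ or $z^{-a}$ and shift the indices. The series converge because $ze^\theta>1$. □

### 5.3 Minimax Players, Regret and Mistakes

**Theorem 2.** *Let $K\le4$. Let $f$ be either $f_\alpha$ with $|\alpha|=1$ or a nondecreasing $1$-Lipschitz function of $s_{(1)}$. In binary prediction, COMB is exactly minimax optimal from every state, and so is the learner (2) computed from the values of COMB.*

*Moreover, for $K=4$ and any $\alpha$, with $G_T$ as in (1),*
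$$U_T(0)=(\alpha_1-\alpha_2+\alpha_3-\alpha_4)\,G_T+(\alpha_2-\alpha_3)\,\mathbb E|S_T|.$$
*When $|\alpha|=1$, this is the minimax regret of binary prediction against $f_\alpha$.*

*Proof.* Optimality follows from Lemma 1 and Corollary 1.

Each coordinate of $2s^t-t\mathbf 1$ is a simple random walk, and their absolute values add up to $4a_t$. The two best gains add up to $T+a_T$, whose mean is therefore $T+\mathbb E|S_T|$. The three best gains add up to $T+s^T_{(1)}$. So it remains to prove that $\mathbb Es^T_{(1)}-T/2=G_T$.

The best gain rises by $1$ when the lead is tied, and by $\frac12$ on average otherwise. Put $q=e^{-\theta}$. Jacobi's two-square identity states that
$$1+4\sum_{a\ge1}\frac{q^a}{1+q^{2a}}=\sum_{(i,j)\in\mathbb Z^2}q^{i^2+j^2}.$$
Together with Lemma 7, it gives
$$\sum_Tz^T\Big(\mathbb Es^T_{(1)}-\frac T2\Big)=\frac z{2(1-z)}\sum_a\omega_a=\frac z{2(1-z^2)}\sum_{i,j}q^{i^2+j^2}.$$
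Now $q^n$ is the generating function of the time at which $S$ first hits $n$, and this time has the parity of $n$. Hence the coefficient of $z^T$ in $zq^n/(1-z^2)$ is $\mathbb P(\bar S_{T-1}\ge n)$ if $n\equiv T-1\pmod 2$, and is zero otherwise. This proves (1). □

For the ranking game we adapt the probability matching of [12]. The learner below does not know $\alpha$.

> **A COMB ranking learner.** In round $t$, add independent $\mathcal N(0,T^{2/3})$ noise to each cumulative gain. From the resulting state, simulate $T-t$ rounds of COMB. Play the order in which the experts finish.

**Theorem 3.** *Let $K\le4$. For every $\alpha$ and every initial state, COMB and the COMB ranking learner are each within $K|\alpha|T^{1/3}$ of minimax optimal. For $K=4$,*
$$V_T^\alpha(0)=(\alpha_1-\alpha_2+\alpha_3-\alpha_4)\sqrt{\frac{\pi T}8}+(\alpha_2-\alpha_3)\sqrt{\frac{2T}\pi}+O(|\alpha|T^{1/3}).$$

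*Proof.* By Corollary 1, $U_n$ is the regret inflicted by COMB. If no two coordinates of $s$ differ by an integer, COMB never meets a tie. For fixed coin tosses, the gains it deals are then locally constant in $s$. So $\partial_kU_n(s)$ is the expected weight of the final rank of expert $k$. Averaging over the noise shows that the learner's expected weight vector is $\nabla\Phi_{T-t}$, and Lemma 2 applies.

A disc of squared radius $n$ contains $\pi n/2+O(1+\sqrt n)$ lattice points of each parity. Both $\mathbb E\bar S_{T-1}$ and $\mathbb E|S_T|$ equal $\sqrt{2T/\pi}+O(1)$. Thus $G_T=\sqrt{\pi T/8}+O(T^{1/4})$, and Theorem 2 gives the formula. □

The next result uses the comparison of distributions in Corollary 1.

**Theorem 4.** *Let $r=\sqrt{1-\xi}$, and define*
$$Y_3(\xi)=\frac{2(2+r)}{r(3+r)},\qquad Y_4(\xi)=\sum_{a\ge1}\frac2{(1+r)^a+(1-r)^a}.$$
*For $K\in\{3,4\}$ and every $L\ge0$,*
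$$M(K,L)=L+\frac12\sum_{\ell=0}^L[\xi^\ell]\,Y_K(\xi),$$
*where $[\xi^\ell]$ extracts the coefficient of $\xi^\ell$. In particular, $M(3,L)-L\sim\frac43\sqrt{L/\pi}$ and $M(4,L)-L\sim\frac12\sqrt{\pi L}$.*

For example, $M(3,1)=67/32$ and $M(4,1)=19/8$.

*Proof.* **Reduction to a duration.** This step follows [11]. Let $\beta\in\mathbb Z^K$ list the remaining error budgets, and call $\beta$ live if $\beta_{(1)}\ge0$. Let $\tau$ be the first time the budgets are not live, and let $\Theta(\beta)=\mathbb E\tau$ under COMB.

With head starts $\beta$, the event $\tau>t$ is the event $s^t_{(1)}\ge t$. By Corollary 1, COMB therefore maximizes $\mathbb E\tau$ among fair adversaries. Hence $\Theta$ is nondecreasing. Moreover, for live $\beta$ and the two successors $\beta',\beta''$ of any split,
$$\Theta(\beta)\ge2,\qquad\Theta(\beta)\ge1+\tfrac12\Theta(\beta')+\tfrac12\Theta(\beta'').$$

Name the successors so that $\Theta(\beta')\ge\Theta(\beta'')$. Let the learner guess the bit leading to $\beta'$ with probability
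$$\min\Big\{1,\ \tfrac12+\tfrac14\big(\Theta(\beta')-\Theta(\beta'')\big)\Big\}.$$
For either true bit, the probability of a mistake is at most the decrease in $\Theta/2$. When the guessing probability is below $1$, this follows from the inequality above. Otherwise it follows from monotonicity. So $M(K,L)\le\Theta(L\mathbf 1)/2-1$.

Conversely, play COMB until only one expert has a nonnegative budget and that budget is zero. Until then both successors are live, because COMB separates tied leaders. This phase has expected length $\Theta(L\mathbf 1)-2$, and any learner errs in half of its rounds on average. Truncating at a large time gives $M(K,L)=\Theta(L\mathbf 1)/2-1$.

**Counting ties.** The least number of errors stays fixed in a round with a tied lead. Otherwise it rises with probability $\frac12$. Thus $\Theta(L\mathbf 1)=2(L+1)+\sum_{\ell\le L}y_\ell$, where $y_\ell$ is the expected number of rounds that begin with tied leaders having $\ell$ errors. We must show that $\sum_\ell y_\ell\xi^\ell=Y_K(\xi)$.

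For $K=4$, the leaders in state $(a,0)$ at time $t$ have $(t-a)/2$ errors. Apply the second identity of Lemma 7 with $\xi=z^2$ and $r=\tanh\theta$.

For $K=3$, Lemma 6 lets us compute $\Theta$ with TWIN-COMB, for which the same counting is valid. Describe the state by its two consecutive gaps, and attach a factor $\xi$ to each increase in the least number of errors. While the first gap is positive, the second is fixed. The passage of the first gap from $1$ to $0$ has weight $\rho=(\xi+\rho^2)/2$, so $\rho=1-r$.

The state $(0,0)$ moves to $(1,0)$ or $(0,1)$, and the state $(0,1)$ moves to $(1,0)$ or $(1,1)$. The weighted numbers of ties from $(0,0)$ and from $(0,1)$, called $Y$ and $Y'$, therefore satisfy
$$Y=1+\tfrac12(\rho Y+Y'),\qquad Y'=1+\tfrac\rho2(Y+Y').$$
The solution is $Y=Y_3$.

**Asymptotics.** As $r\to0$, we have $rY_3\to4/3$. By dominated convergence, $rY_4\to\int_0^\infty\operatorname{sech}x\,dx=\pi/2$. The coefficients are nonnegative, so by Karamata's Tauberian theorem a limit $c$ gives $\sum_{\ell\le L}y_\ell\sim2c\sqrt{L/\pi}$. □

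## 6 The Case of $K\ge5$

Let $f$ be the sum of the $m$ largest coordinates, and let $R_n(s)$ be the regret that COMB inflicts in $n$ rounds. The known failure for $(m,K)=(1,5)$ [7] spreads, by reflection and embedding, to all pairs with $K\ge5$ except $(2,5)$, $(3,5)$ and $(3,6)$. We give one obstruction that covers every case.

### 6.1 A Scaling Limit

Fix $m\in\{1,2\}$ and $K\in\{3,4,5\}$. Let $\nu$ be geometric on $\{0,1,\dots\}$ with mean $2/\delta^2$, and put $u_\delta(s)=\delta\,\mathbb EU_\nu(s/\delta)$. These functions are convex, symmetric and $m$-Lipschitz. Since $0\le U_n-f\le mK\sqrt n$, the differences $u_\delta-f$ are nonnegative and uniformly bounded. By (3),
$$\delta^{-2}\big(u_\delta(s+\delta\mathbf 1_A)-2u_\delta(s)+u_\delta(s-\delta\mathbf 1_A)\big)\le u_\delta(s)-f(s).$$

Choose a sequence $\delta\to0$ along which $u_\delta$ converges locally uniformly for all three values of $K$, and call the limits $u^{(K)}$. Write $D_A$ for the derivative along $\mathbf 1_A$. On every line in that direction, each limit satisfies
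$$D_A^2u\le u-f\tag{4}$$
in the sense of distributions. Taking $A=\{k\}$ and using convexity shows that the partial derivatives exist everywhere, so $u$ is $C^1$. The partial derivatives add up to $m$, and they agree on tied coordinates.

We need two further facts.

- If $U_n(0)\sim c\sqrt{2n/\pi}$, then $u(0)=c$.
- Adding experts who start at least $x$ below all the others changes $u$ by $O(1/x)$. Indeed, it raises the payoff by at most $m\sum(X-x)^+$, where $X$ ranges over the differences between the gains dealt to a new and an old expert. Each $X$ is a martingale with increments at most one in absolute value, so $\mathbb E(X-x)^+\le n/(4x)$.

**Lemma 8.** *If $\sup_{s\in\mathbb Z^5}(U_n(s)-R_n(s))=o(\sqrt n)$, then*
$$5u^{(5)}(0)\le8u^{(4)}(0)-3u^{(3)}(0).$$

*Proof.* Sorting does not increase $\|\cdot\|_\infty$ distances. So $R_n$ is $m$-Lipschitz, and the hypothesis extends to real states. Replacing $U$ by $R$ then gives the same limit $u=u^{(5)}$. It follows that (4) is an equality for $A=\{1,3,5\}$ on $\{s_1>\dots>s_5\}$. On that set,
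$$0\le\big(D^2_{\{1,3,5\}}-D^2_{\{1,3\}}\big)u=\partial_5(\partial_1-\partial_2+\partial_3-\partial_4)u.$$
By continuity, $(\partial_1-\partial_2+\partial_3-\partial_4)u$ is nondecreasing in $s_5$ on all sorted states. As $s_5\to-\infty$, it tends to the same expression in $u^{(4)}$, because gradients of convex functions converge when the limit is differentiable.

Let $h_5(x)=u^{(5)}(0,0,0,-x,-x)$ and $h_4(x)=u^{(4)}(0,0,0,-x)$ for $x\ge0$. At these states, the comparison reads
$$\frac m3+\frac56h_5'(x)\ge\frac m3+\frac43h_4'(x).$$
Both $h_5$ and $h_4$ tend to $u^{(3)}(0)$ at infinity. Integrate over $x\ge0$. □

### 6.2 Choosing Two of Five Experts

**Lemma 9.** *For $m=2$, we have $u^{(5)}(0)>6/5$.*

*Proof.* Work on sorted states, with gaps $d_i=s_i-s_{i+1}$. Put $u=u^{(5)}$ and $w=u-s_1-s_2$. There $w$ is bounded, and $D_A^2w\le w$. We will twice use the fact that $y''\le y-k$ on $[0,1]$ implies
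$$y(1)\le y(0)\cosh1+y'(0)\sinh1-\int_0^1\sinh(1-\theta)\,k(\theta)\,d\theta.\tag{5}$$

**Step 1: a lower bound.** Let $\phi(x)=w(s+x\mathbf 1_{\{1,2\}})$ for $x\ge0$. The function $e^{-x}(\phi'+\phi)$ is nonincreasing and tends to zero. Hence $D_{\{1,2\}}w\ge-w$.

Now move experts 1 and 2 down from $s$ at unit speed. When expert 2 meets expert 3, they form a block. A block with $i$ of the top two experts and $j$ of the bottom three moves down at speed $i/(i+j)$, and it absorbs every expert it meets. Let $\kappa(x)=ij/(i+j)$ at time $x$, with $\kappa=0$ before the first meeting.

Partial derivatives of $u$ agree within the block. So along this path $u$ has derivative $-D_{\{1,2\}}u$, while $s_1+s_2$ has derivative $\kappa-2$. Thus $w$ has derivative $-D_{\{1,2\}}w-\kappa\le w-\kappa$, and
$$w(s)\ge F(s):=\int_0^\infty e^{-x}\kappa(x)\,dx.$$
For $d_1\ge d_3$, computing the meeting times gives $F=e^{-d_2}\big(\frac12+\frac16e^{-2d_3}+H\big)$, where
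$$H=\begin{cases}\frac13e^{-(3d_1+d_3)/2}+\frac15e^{-(d_1+3d_3+4d_4)/2},&d_1\le d_3+2d_4,\\[4pt] \frac1{12}e^{-2d_3-3d_4}+\frac9{20}e^{-(4d_1+2d_3+d_4)/3},&d_1\ge d_3+2d_4.\end{cases}$$

Let $O=\{1,3,5\}$. Along $\mathbf 1_O$, the four exponentials in $F$ grow at rates $(1,-1,-1,1)$ in the first case and $(1,-1,2,-\frac23)$ in the second. So $D_OF$ is continuous across the interface. In the first case $D_O^2F=F$. When $d_1>d_3+2d_4$,
$$D_O^2F-F=\tfrac14e^{-d_2}\big(e^{-2d_3-3d_4}-e^{-(4d_1+2d_3+d_4)/3}\big)>0.\tag{6}$$

**Step 2: a point of contact.** Suppose that $w(0)\le6/5$. By symmetry, $D_{\{1,2\}}w(0)=-6/5$. For $s=0$, the nonnegative nonincreasing function $e^{-x}(\phi'+\phi)$ must therefore vanish. This gives $w(x,x,0,0,0)=\frac65e^{-x}$.

At $(2,2,0,0,0)$ it follows that $\partial_1u=1-\frac35e^{-2}$ and $\partial_3u=\frac25e^{-2}$, so $D_{\{1,3\}}w=-\frac15e^{-2}$. By (5), at $p=(3,2,1,0,0)$,
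$$w(p)\le e^{-2}\big(\tfrac65\cosh1-\tfrac15\sinh1\big)=\tfrac12e^{-1}+\tfrac7{10}e^{-3}=F(p).$$
Thus $w(p)=F(p)$.

**Step 3: a contradiction.** For $\eta\in[0,1]$, set
$$p_\eta=p+\eta\,(1,0,1,\tfrac12,\tfrac12),\qquad\chi(\eta)=(w-F)(p_\eta).$$
For $\eta>0$ we claim that $\chi'(\eta)=D_O(w-F)(p_\eta)$. For $w$, this holds because $\partial_4u=\partial_5u$ at $p_\eta$. For $F$, the four rates along the curve are $(1,0,0,-\frac23)$. The two middle terms of $D_OF$ cancel when $d_4=0$, so the derivatives agree.

Apply (5) to $y(\theta)=(w-F)(p_\eta-\theta\mathbf 1_O)$, with $k=D_O^2F-F$. For $\theta\in[0,1]$ these states are sorted, with $d_1-d_3=\eta/2$ and $d_4=\theta$. By (6), $k\ge0$ throughout and $k>0$ for $\theta<\eta/4$.

Since $y(1)\ge0$ and $y'(0)=-\chi'(\eta)$, we obtain $\chi'(\eta)<\chi(\eta)\coth1$. As $\chi(0)=0$, this forces $\chi(1)<0$, which contradicts $w\ge F$. □

**Theorem 5.** *Let $K\ge5$, $1\le m<K$ and $\alpha=\mathbf 1_{[m]}$. Then*
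$$\limsup_{T\to\infty}\ \frac1{\sqrt T}\sup_{s\in\mathbb Z^K}\big(V_T^\alpha(s)-R_T(s)\big)>0.$$

*Proof.* Since $V_T^\alpha\ge U_T$, it suffices to prove the claim for $U_T-R_T$.

Let $K=5$ and $m\in\{1,2\}$, and suppose the claim is false. With three experts, COMB's regret against the best expert is asymptotic to $\sqrt{8T/(9\pi)}$ [1, Theorems 1 and 2]. Exchanging gains with losses preserves both fair adversaries and COMB, and it replaces $m$ by $K-m$. By Corollary 1, $u^{(3)}(0)=2/3$ for both values of $m$.

If $m=2$, Theorem 2 gives $u^{(4)}(0)=1$. Lemma 8 then gives $u^{(5)}(0)\le6/5$, contradicting Lemma 9.

If $m=1$, then $u^{(4)}(0)=\pi/4$, and Lemma 8 gives $u^{(5)}(0)\le(2\pi-2)/5<0.857$. However, the five-expert minimax regret is asymptotic to $\frac{45\pi^{3/2}}{256\sqrt2}\sqrt T$ [7, Theorem 2.1 and the discussion following it]. By Lemma 2, this means $u^{(5)}(0)=45\pi^2/512>0.867$, a contradiction.

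The same exchange of gains and losses handles $m=3,4$.

For $K>5$, put $m'=\min(m,4)$. Start $m-m'$ experts more than $T$ above a group of five, and start the remaining experts more than $T$ below that group. COMB acts on the five as COMB, and $U_T-R_T$ equals the corresponding gap for $(m',5)$. □

## 7 Discussion and Future Work

The extension of exchangeability proposed in [1] works for four experts, for every symmetric submodular payoff for which COMB is greedy. Lemmas 4 and 5 hold for all $K$. So for such payoffs, greediness can first fail only against a split that breaks a tie.

Three questions remain open. First, Theorem 5 concerns sums of the $m$ best gains from a worst-case state. It does not decide whether COMB is asymptotically optimal for five experts under strictly decreasing weights, such as $\alpha=(4,3,2,1,0)$. Second, for choosing two of five experts, Lemma 9 gives only a strict lower bound on the constant, and we do not know its value. Third, our binary prediction results are exact, but the $T^{1/3}$ error in the ranking game comes from a generic smoothing. We expect that it can be made logarithmic, as it is for the best of three experts [14].
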